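# Black-box Evaluation of $\ell_\infty$ Attacks on Analytic Losses Is Sublinear, but Only by an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many exact loss queries are needed to estimate the loss that an $\ell_\infty$ attack can reach in dimension $D$, without producing the adversarial example. Producing it takes $\Omega(D)$ queries. We prove that $o(D)$ queries suffice to predict, to any fixed accuracy, the result of any white-box attack with a fixed number of coordinatewise Lipschitz steps, provided the loss is analytic with dimension-free bounds. If the loss is also concave, the same holds for the optimal attack. The factor saved is an iterated logarithm of $D$, and we prove that a saving of this kind is the best possible. For every $r$ there is a fixed accuracy that requires more than $D/\log^{(r)}D$ queries, where $\log^{(r)}$ is the $r$-fold logarithm. The lower bound holds for all adaptive randomized algorithms, on well-conditioned concave quadratics within any fixed distance of a known surrogate. For these losses, the number of logarithms at accuracy $\varepsilon$ lies between $\Omega(\log(1/\varepsilon))$ and $O(\log^2(1/\varepsilon))$.

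## 1 Introduction

Adversarial attacks are the standard tool for measuring the robustness of a model [18]. When only loss values are available, an attack has to estimate gradients, and its cost grows with the input dimension $D$. Cheng et al. [7] reduce this cost by combining random gradient-free (RGF) estimation with a transfer-based prior, the gradient of a surrogate model.

Their method contains a much cheaper step. To decide how far to trust the prior, it estimates the norm of the gradient from about ten queries, although the direction of the gradient needs order $D$. For a linear loss, the dual norm of the gradient is the gain of the best attack. Linear losses can therefore be *evaluated* far more cheaply than they can be *attacked*. An auditor needs only the evaluation. This raises the question of whether the gap survives for nonlinear losses, and whether a good prior can preserve it.

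We answer this question for the $\ell_\infty$ threat model, with exact queries, fixed accuracy and large $D$.

- **A gap survives.** For analytic losses with dimension-free bounds, the final loss of a $T$-step coordinatewise Lipschitz attack can be predicted with $D/\log^{(4T^2)}D$ queries (Theorem 1). Concavity is needed only to identify this loss with the optimum.
- **The gap is no larger than an iterated logarithm.** For concave quadratics at distance $\eta$ from a known surrogate, accuracy $(c\eta)^{2r+6}$ requires more than $D/\log^{(r)}D$ queries (Theorem 2).

Thus a budget such as $D^{0.99}$, $D/\log D$ or $D/\log\log\log D$ leaves a worst-case error that does not vanish as $D$ grows. Yet every fixed accuracy is attainable with $o(D)$ queries. Related estimation problems behave differently: they save a power of the dimension [4, 16] or a single logarithm [22].

The upper bound rests on a **cloning** lemma, which makes one noisy gradient act in expectation like many independent ones. The lower bound builds a chain of hidden vectors along which the algorithm's knowledge shrinks exponentially at every link.

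## 2 Background

This section fixes the model and reviews the closest results.

### 2.1 Adversarial setup

We write a perturbed input as $x^{\rm nat}+\epsilon_\infty x$ with $x\in[-1,1]^D$, and denote its loss by $f(x)$. The *attack value* is
$$V(f)=\max_{x\in[-1,1]^D}f(x).$$
A query returns the exact value of $f$ at a chosen point. Algorithms may be adaptive and randomized, and only queries are counted.

The Euclidean inner product and norm are $x\cdot y$ and $|x|$. We also use $\langle x,y\rangle=x\cdot y/D$ and $\|x\|=|x|/\sqrt D$, so that the cube lies in the unit ball. Gradients and norms of multilinear maps refer to $\langle\cdot,\cdot\rangle$. Scalar functions act on vectors coordinatewise. The $r$-fold iterates of $\log$ and $\exp$ are $\log^{(r)}$ and $\exp^{(r)}$.

**Losses.** For $B\ge1$, the analytic class $\mathcal A(B)$ consists of the smooth $f$ with
$$\|\nabla^{j+1}f(x)\|\le B^{j+1}j!\qquad\text{for all } j\ge0,\ \|x\|\le1. \tag{1}$$
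To model a transfer-based prior, let $h(x)=-\frac12\|x+\mathbf 1\|^2$ be a known surrogate. For $0<\eta\le\frac12$, the class $\mathcal Q(\eta)\subset\mathcal A(3)$ consists of the functions
$$f(x)=h(x)+\text{const}+\langle b,x\rangle+\tfrac12\langle x,Ax\rangle,\qquad \|b\|\le\eta,\quad\|A\|\le\eta, \tag{2}$$
on $\mathbb R^D$, with $A$ symmetric. These are concave with condition number at most $3$. At the natural input, the transfer gradient has cosine similarity at least $\sqrt{1-\eta^2}$ with the true gradient.

**Attacks.** A *$T$-step coordinatewise attack* starts at $x_0=0$ and sets
$$x_t=\psi_t\big(\nabla f(x_0),\dots,\nabla f(x_{t-1})\big),\qquad t=1,\dots,T, \tag{3}$$
where each $\psi_t:\mathbb R^t\to[-1,1]$ is a fixed Lipschitz function. Projected gradient ascent is an example. So are its versions with momentum, or with a Lipschitz approximation of the sign step in [18].

### 2.2 Black-box attacks

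Query-based attacks commonly use the RGF estimator [19], which is nearly optimal when no prior is available [12]. Priors were used in [7, 12], and their effect on convergence was analyzed in [8]. Recent lower bounds for exact queries [10, 15] concern algorithms that must output a good point. In our setting, a standard argument gives the following baseline.

**Proposition 1.** *(Proof in Appendix A.1) For fixed $\eta$ and large $D$, no algorithm with at most $D/5$ queries finds, for every $f\in\mathcal Q(\eta)$, a point $x\in[-1,1]^D$ with $f(x)\ge V(f)-\eta^2/50$ with probability $2/3$.*

### 2.3 Estimating a value without finding a solution

For linear losses, the gain of the best attack is an $\ell_1$ norm, which can be estimated from a dimension-free number of measurements [13]. Practical robustness scores use local information in a similar spirit [2, 23]. Hayashi and Yoshida [11] estimate the optimum of a quadratic in constant time under entrywise bounds, whereas (2) bounds only the operator norm.

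The closest work in spirit is by Kong and Valiant [16]. They estimate the optimal error of linear regression from a polynomially sublinear number of samples, using low-order moments. Polynomial savings are also known, and tight, for Forrelation [3, 4]. Theorem 2 shows that no such saving is possible for quadratics on the cube once the accuracy is a small enough constant.

Several of our tools are borrowed. Trigonometric deconvolution and moment matching for nonsmooth functionals come from [17, 5]. Extrapolation in an artificial noise level goes back to [9]. Induction over queries to a spiked matrix appears in [20], and [14] treats general linear measurements. Our concentration step follows Chatterjee's derivation of mean-field equations [6].

## 3 Methodology

This section proves the upper bound. We first express an attack as a circuit, then give two sampling tools, and finally use them to remove the levels of the circuit one at a time.

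### 3.1 Evaluation framework

**Theorem 1.** *(Proof in Appendix A.6) Fix $B$, $\varepsilon>0$ and a $T$-step coordinatewise attack. For all large $D$, there is an algorithm with at most*
$$D/\log^{(4T^2)}D$$
*queries that, for every $f\in\mathcal A(B)$, estimates $f(x_T)$ within $\varepsilon$ with probability at least $0.99$. For concave $f\in\mathcal A(B)$, the same holds for $V(f)$, with $T=\lceil B^2/\varepsilon\rceil$.*

Define $j$-linear maps $H_j$, with values in $\mathbb R^D$ and norm at most $1$, by
$$\langle H_j[u_1,\dots,u_j],u_0\rangle=\frac{\nabla^{j+1}f(0)[u_0,\dots,u_j]}{B^{j+1}j!}. \tag{4}$$
For known vectors, finite differences compute (4) to any precision with $2^{j+1}$ queries, uniformly over $\mathcal A(B)$.

A *circuit* of degree $d$ and depth $T$ has vector-valued nodes at levels $0,\dots,T$.

- A *form* is a linear combination of terms $H_j[u_1,\dots,u_j]$, where $j\le d$ and the arguments are nodes.
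- A *node* has the value $\sin(v+w)$. Here $v$ is a known vector, the *bias*, and $w$ is a form in nodes of lower levels. At level $0$ we require $w=0$.
- The *output* is a linear combination of terms (4) whose arguments are nodes.

The *size* is the number of nodes and terms plus the sum of the absolute values of all coefficients. Biases do not count towards the size.

**Lemma 1.** *(Proof in Appendix A.2) In the setting of Theorem 1, there is a circuit of depth $T$, with degree and size independent of $D$, whose output is within $\varepsilon/2$ of $f(x_T)-f(0)$ for every $f\in\mathcal A(B)$.*

### 3.2 The RGF estimator as a Gaussian channel

Suppose that we can measure inner products with an unknown vector $g$. Draw independent $u_0,\dots,u_q\sim N(0,I)$, measure $p=(g\cdot u_1,\dots,g\cdot u_q)$, and put
$$y=\sum_{l=1}^q a_lu_l+\sqrt{1-|a|^2}\,u_0,\qquad a=\frac{p}{\max(q,|p|)}. \tag{5}$$
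This is the RGF estimator with its noise topped up to a known level.

**Lemma 2.** *(Proof in Appendix A.3) If $|g|^2\le q$, then $\mathbb E|y-g-\xi|^2\le3$ for some $\xi\sim N(0,I)$ on the same probability space.*

Hence about $D\|g\|^2/\sigma^2$ measurements simulate $g+\sigma\xi$, up to an error of order $\sigma/\sqrt D$ in $\|\cdot\|$. This handles one nonlinearity, because
$$\mathbb E\big[e^{\sigma^2/2}\sin(v+g+\sigma\xi)\big]=\sin(v+g). \tag{6}$$

### 3.3 Cloning a noisy sample

The estimator (6) is too noisy to pass through a second nonlinearity. Averaging enough independent copies would cost more than $D$ queries. We instead generate *correlated* copies from one sample and extrapolate in their correlation.

**Lemma 3.** *(Proof in Appendix A.4) For every large integer $K$ there are $\omega_0,\dots,\omega_N\in(0,1]$ and reals $c_0,\dots,c_N$, with $N+\sum|c_l|\le\exp^{(2)}(K^2)$, such that the following holds. Let $\hat w:\mathbb R^m\to\mathbb R^D$ be any randomized map with $\|\hat w\|\le R$, and let $\bar w$ be its mean on input $N(G,\sigma^2I)$. Given $Y\sim N(G,e^{-2}\sigma^2I)$ and $v\in\mathbb R^D$, set*
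$$Y_{l,k}=Y+\sigma\sqrt{e^{-2\omega_l}-e^{-2}}\,\zeta_{l,0}+\sigma\sqrt{1-e^{-2\omega_l}}\,\zeta_{l,k},$$
$$\hat u=\sum_{l=0}^Nc_l\sin\Big(v+\frac1K\sum_{k=1}^K\hat w(Y_{l,k})\Big), \tag{7}$$
*where the $\zeta_{l,k}$ are independent standard Gaussian vectors and each call to $\hat w$ uses fresh randomness. Then*
$$\|\mathbb E\hat u-\sin(v+\bar w)\|\le(2R+1)/\sqrt K.$$

**Remark.** No bound in the lemma depends on $m$ or $D$. The reason is that the complex exponential of an average is a product over the copies. The mean of such a product is analytic in the correlation, on a domain that does not depend on the dimension.

### 3.4 The peeling method

The forms at level $1$ have known arguments, so Lemma 2 gives noisy samples of them. Equation (6) turns the nodes at level $1$ into known vectors. Lemma 3 then corrects the bias that this noise causes at each higher level. The result is a larger but shallower circuit.

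**Lemma 4.** *(Proof in Appendix A.5) Fix $d$ and $T$. There is a constant $C$ such that the following holds for $C\le s\le\log D$. Given a circuit of degree $d$, depth $T'\in[1,T]$ and size at most $s$, one can use $CD/s^2$ queries to construct a random circuit of degree $d$, depth $T'-1$ and size at most $s'=\exp^{(3T)}(s)$. The expected absolute difference between the two outputs is at most $1/s+(s')^C/\sqrt D$.*

> **Algorithm 1: Peeling method**
>
> **Input:** query access to $f$; the attack (3); $B$; $\varepsilon$.
> **Output:** an estimate of $f(x_T)$.
>
> 1. Build the circuit of Lemma 1, and set $s\leftarrow\log^{(4T^2)}D$.
> 2. Repeat $T$ times: replace the circuit using Lemma 4, and set $s\leftarrow\exp^{(3T)}(s)$.
> 3. All nodes are now known. Compute the output by finite differences, add $f(0)$, and return the sum.

All queries can be made arbitrarily close to the natural input.

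## 4 Lower bound with a transfer-based prior

We now show that the repeated exponentiation in Algorithm 1 is unavoidable.

### 4.1 Main result

**Theorem 2.** *(Proof in Appendix A.9) There is an absolute constant $c>0$ such that the following holds for every $\eta\in(0,\frac12]$, every integer $r\ge1$ and all $D\ge D_0(\eta,r)$. Any algorithm that, for every $f\in\mathcal Q(\eta)$, estimates $V(f)$ within $(c\eta)^{2r+6}$ with probability at least $2/3$ needs more than $D/\log^{(r)}D$ queries in the worst case. Queries may be made anywhere in $\mathbb R^D$.*

On $\mathcal Q(\eta)$, projected gradient ascent with unit step is an $\eta$-contraction, and $f$ is $3$-Lipschitz on the cube. Hence $V(f)-f(x_T)\le3\eta^T$, and the two theorems combine as follows.

**Corollary 1.** *Fix $\eta$ and a sufficiently small $\varepsilon$. For large $D$, the number $N_\varepsilon(D)$ of queries needed to estimate $V$ within $\varepsilon$ on $\mathcal Q(\eta)$ satisfies*
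$$\frac{D}{\log^{(r_1)}D}\le N_\varepsilon(D)\le\frac{D}{\log^{(r_2)}D},$$
*where $r_1=\Omega_\eta(\log(1/\varepsilon))$ and $r_2=O_\eta(\log^2(1/\varepsilon))$.*

The same comparison shows that the number of logarithms in Theorem 1 must grow at least linearly with $T$.

### 4.2 The hard instance

The basic element is a label that low-degree polynomials cannot detect but a rectifier can.

**Lemma 5.** *(Proof in Appendix A.7) For each integer $k\ge2$ and $M=k^6$, there is a law $\nu_k$ of $(w,z)\in[-M,M]\times\{\pm1\}$ with*
$$\mathbb Ew=0,\qquad\mathbb Ew^2\le1,\qquad\mathbb E[zw_+]\ge\tfrac1{200},$$
*and $\mathbb E[zP(w)]=0$ for every polynomial $P$ of degree at most $k$.*

*If $\nu_k$ is tilted by $\exp(\theta w-\ell w^2/2+\theta'z)$, where $|\theta|\le\frac1{4M}$ and $0\le\ell\le\frac1{16M^2}$, then the tilted means satisfy*
$$|\mathbb Ez|\le C4^{-k}+|\theta'|,\qquad|\mathbb Ew|\le C(|\theta|+M\ell+|\theta'|) \tag{8}$$
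*for an absolute constant $C$.*

The chain ends with one of two laws $\mu_\pm$ on $[-1,1]$. Let $\phi\ne0$ be the component of $w_+^2$ in $L^2[-1,1]$ orthogonal to the polynomials of degree below $40$. Give $\mu_\pm$ the density $\frac12\pm\phi/(4\max|\phi|)$. Both laws are centered, their first $39$ moments agree, and
$$\gamma:=\int w_+^2\,d(\mu_+-\mu_-)>0.$$

Fix an integer $L\ge1$ and $\lambda\ge1$, and let $n$ be large. Put $\delta_L=n^{-1/10}$. For $i=L,\dots,1$, put
$$k_i=\lceil\log_2(1/\delta_i)\rceil,\qquad M_i=k_i^6,\qquad\delta_{i-1}=M_i^{-4}. \tag{9}$$
Then $\delta_L\le\dots\le\delta_0=\Theta((\log^{(L)}n)^{-24})$, and $M_i\le M_L=O(\log^6n)$.

There are $L+2$ hidden layers of $n$ sites each, and all sites are independent.

- Layer $0$ is a uniform sign vector $z_0$. We also write $w_0=z_0$.
- For $1\le i\le L$, layer $i$ is a pair of vectors $(w_i,z_i)$ whose sites have law $\nu_{k_i}$.
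- Layer $L+1$ is a vector $w_{L+1}$ whose sites have law $\mu$, where $\mu$ is $\mu_+$ or $\mu_-$.

With independent standard Gaussian arrays $W_i$, define
$$X_0=\lambda z_0+W_0,\qquad X_i=\frac{\lambda}{\sqrt n}\,w_iz_{i-1}^\top+W_i\quad(1\le i\le L+1). \tag{10}$$

**Lemma 6.** *(Proof in Appendix A.8) Let a deterministic algorithm make $q=o(\delta_0n)$ adaptive linear measurements, each of one array $X_i$. The joint laws of its transcript and layers $0,\dots,L$, under $\mu_+$ and under $\mu_-$, are at total variation distance $o(1)$, uniformly over such algorithms.*

**Remark.** A white-box attacker follows the chain directly. Multiplying by $X_i$ turns $z_{i-1}$ into $w_i$, and projecting onto the cube rectifies $w_i$ into a vector correlated with $z_i$. A black-box algorithm that knows a $\delta$ fraction of $z_{i-1}$ sees $w_i$ at signal-to-noise ratio about $\delta$. By Lemma 5, this reveals only an $\exp(-\delta^{-\Omega(1)})$ fraction of $z_i$.

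## 5 Conclusion

For concave analytic losses with dimension-free bounds, evaluating $\ell_\infty$ robustness to a fixed accuracy takes $o(D)$ exact queries, while attacking takes $\Omega(D)$. The saving is only an iterated logarithm, even for quadratics with an accurate transfer-based prior. Algorithm 1 establishes the asymptotic complexity and is not practical at realistic dimensions.

The exact number of logarithms remains open, between linear and quadratic in the number of attack steps. Our upper bound does not cover nonsmooth losses or the discontinuous sign step.

## A Proofs

The letter $C$ denotes constants that may depend on the fixed parameters, but not on $D$, $n$ or $s$.

### A.1 Proof of Proposition 1

Put $y=x+\mathbf 1$ and $f=-\frac12\|y\|^2+\langle b,y\rangle$, with $b\sim N(0,\eta^2I/4)$. By the law of large numbers, $f\in\mathcal Q(\eta)$ and $V(f)\ge\eta^2/20$ with probability $1-o(1)$.

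Each query is a linear measurement of $b$. We may assume that there are $\lfloor D/5\rfloor$ orthonormal measurements, and we let $P$ project onto their span. The answers are independent $N(0,\eta^2/4)$ variables. Given them, $(I-P)b$ is centered Gaussian with covariance at most $\eta^2I/4$. The returned point therefore satisfies
$$f\le\tfrac12\|Pb\|^2+\langle(I-P)b,y\rangle=\eta^2/40+o(1)$$
in probability. ∎

### A.2 Proof of Lemma 1

Fix a small $\kappa>0$. For $\|x\|\le1$, (1) shows that $t\mapsto\nabla f(tx)$ extends holomorphically to the complex $\frac1{2B}$-neighborhood of $[0,1]$, with norm at most $2B$. Compose it with a conformal map from the unit disc onto this neighborhood that fixes $0$ and preserves the real axis. Truncate the Taylor series of the composition at degree $d$, and evaluate it at the preimage of $1$. For large $d$ this gives real coefficients $b_j$, depending only on $B$ and $\kappa$, with
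$$P(x)=\sum_{j\le d}b_jH_j[x,\dots,x],\qquad\|P(x)-\nabla f(x)\|\le\kappa\quad(\|x\|\le1).$$

By Fejér's theorem, there are trigonometric polynomials $\tilde\psi_t$, bounded by $1$ and within $\kappa$ of $\psi_t$ on $[-1/\kappa,1/\kappa]^t$. If the arguments have norm at most $B+1$, then at most a $C\kappa^2$ fraction of the coordinates leave this box. On such arguments, $\tilde\psi_t$ and $\psi_t$ differ by at most $C\kappa$ in norm.

Run (3) with $\tilde\psi_t$ and $P$ to obtain $\tilde x_t$. Since $\psi_t$ and $\nabla f$ are Lipschitz, induction gives $\|\tilde x_t-x_t\|\le C\kappa$, with $C$ independent of $\kappa$. By multilinearity, $\tilde x_t$ is a linear combination of nodes of level $t$. The output $\int_0^1\langle P(t\tilde x_T),\tilde x_T\rangle\,dt$ has the required form and is within $C\kappa$ of $f(x_T)-f(0)$. ∎

### A.3 Proof of Lemma 2

The case $g=0$ is trivial, so let $\bar g=g/|g|$. The coefficients in (5) form a unit vector that depends only on the components $\bar g\cdot u_l$. Given all these components, the projection $y_\perp$ of $y$ onto $\bar g^\perp$ is standard Gaussian. Hence $\xi=y_\perp+(\bar g\cdot u_0)\bar g$ has law $N(0,I)$.

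Let $\chi=|p|/|g|$, so that $\chi^2$ is chi-squared with $q$ degrees of freedom. Then $y-g-\xi$ equals $\bar g$ times
$$\big(\min(|g|\chi^2/q,\chi)-|g|\big)+\big(\sqrt{1-|a|^2}-1\big)\,\bar g\cdot u_0.$$
If the minimum equals $\chi$, then $\chi\ge q/|g|\ge|g|$. So the first term is always at most $|g|\,|\chi^2/q-1|$ in absolute value, and its second moment is at most $2$. The second term is uncorrelated with it and has second moment at most $1$. ∎

### A.4 Proof of Lemma 3

We use Stein's analyticity theorem [21, Chapter III]. For $K\ge2$, the Ornstein–Uhlenbeck semigroup $P_\omega$ extends to a holomorphic family of contractions of Gaussian $L^K$ on the sector $|\arg\omega|<\pi/K$, in every dimension.

*Extrapolation weights.* Let $\Phi$ be holomorphic and bounded by $1$ on this sector. The map $\omega\mapsto(\omega^{K/2}-1)/(\omega^{K/2}+1)$ sends the sector onto the unit disc. It sends $(0,1]$ onto $(-1,0]$, and $K$ to $1-1/J$, where $J=(K^{K/2}+1)/2$.

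Interpolate in the disc at $N+1$ equally spaced points of $[-\frac1{4J},0]$. Let $\omega_l$ be their preimages and $c_l$ the Lagrange weights at $1-1/J$. Hermite's remainder formula, on circles of radius tending to $1$, gives
$$\Big|\Phi(K)-\sum_lc_l\Phi(\omega_l)\Big|\le J\Big(\frac{1-3/(4J)}{1-1/(4J)}\Big)^{N+1}\le Je^{-N/(2J)}\le\frac1K \tag{A.1}$$
for $N=\lceil2J\log(KJ)\rceil$. Since $|c_l|\le(4JN)^N$, the size bound holds for large $K$.

*Application.* For $\omega>0$, let $U(\omega)$ be the average of $\hat w$ over the $K$ inputs
$$G+\sigma\big(e^{-\omega}\Xi_0+\sqrt{1-e^{-2\omega}}\,\Xi_k\big),\qquad k=1,\dots,K,$$
where the $\Xi_k$ are independent standard Gaussian vectors. The $l$-th average in (7) has the law of $U(\omega_l)$.

Fix a coordinate $j$. Let $F(\Xi)$ be the mean of $\exp(i\hat w_j(G+\sigma\Xi)/K)$ over the internal randomness of $\hat w$. Conditioning on $\Xi_0$ gives
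$$\mathbb E\,e^{i(v_j+U_j(\omega))}=e^{iv_j}\,\mathbb E\big[(P_\omega F)^K\big].$$
Since $|F|\le1$, the right side is holomorphic and bounded by $1$ on the sector. Applying (A.1) and taking imaginary parts yields
$$\|\mathbb E\hat u-\mathbb E\sin(v+U(K))\|\le1/K.$$

At $\omega=K$, distinct inputs have correlation $e^{-2K}$. By the Hermite expansion, functions of two such inputs have correlation at most $e^{-2K}$. Thus
$$\mathbb E\|U(K)-\bar w\|^2\le R^2(1/K+e^{-2K})\le2R^2/K.$$
The lemma follows because the sine is $1$-Lipschitz. ∎

### A.5 Proof of Lemma 4

Let $g$ be the list of the forms at level $1$. Each has norm at most $s$. Put $\sigma=s^3$ and $\sigma_t=e^{T'-t}\sigma$. A *$t$-sample* consists of $(d+1)^{t-1}$ independent copies of $g+\sigma_t\xi$, where $\xi$ is standard Gaussian. We first assume that exact samples are available.

*Construction.* For $t=1,\dots,T'$, we give each node $u$ of level at most $t$ an estimator $\hat u$. It is a linear combination of new nodes of level at most $t-1$, whose biases are built from one $t$-sample and auxiliary Gaussian vectors. Let $\beta_t$ bound $\|\mathbb E\hat u-u\|$, and let $R_t\ge s$ bound the total size of these estimators.

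For $t=1$, keep the nodes of level $0$ and use (6) at level $1$. Then $\beta_1=0$ and $R_1\le\exp(s^C)$.

Now let $u=\sin(v+w)$ have level $t+1$. Take $d+1$ independent $t$-samples. In every term of $w$, replace the $j$-th argument by its estimator from the $j$-th sample, using independent auxiliary vectors. By multilinearity, the result $\hat w$ is a form of size at most $R_t^C$, and so $\|\hat w\|\le R_t^C$. By independence, $\|\mathbb E\hat w-w\|\le Cs\beta_t$ whenever $\beta_t\le1$.

A $(t+1)$-sample is exactly an input of $\hat w$ with the noise reduced by the factor $e$. We can therefore define $\hat u$ by (7). Its nodes have level $t$. Choosing $K$ to be a large fixed power of $\lceil R_t\rceil$ gives
$$\beta_{t+1}\le Cs\beta_t+s^{-3T},\qquad R_{t+1}\le\exp^{(2)}(R_t^C).$$
Nodes of lower level keep their estimators, since adding noise to part of a $(t+1)$-sample gives a $t$-sample.

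Finally, substitute estimators from $d+1$ independent $T'$-samples into the output in the same way. For large $s$, the new circuit has size at most $R_{T'}^C\le s'$. The mean of its output is within $Cs\beta_{T'}\le1/s$ of the old output.

*Fluctuations.* If every bias moves by at most $\Delta$ in $\|\cdot\|$, then the output moves by at most $(s')^C\Delta$, by induction on the levels. Each new bias is an old bias plus at most one sampled vector and at most $C$ auxiliary vectors, the latter with coefficients at most $C\sigma$. So the output is $(s')^C/\sqrt D$-Lipschitz in the underlying standard Gaussians, for the Euclidean norm. The Gaussian Poincaré inequality bounds its standard deviation by the same quantity.

*Queries.* We need $(d+1)^{T'}$ copies of $g+\sigma\xi$. Apply Lemma 2 independently for each copy of each form, divided by $\sigma$, with $q=\lceil D/s^4\rceil$. Measuring one term costs at most $2^{d+1}$ queries, so the total is at most $CD/s^2$.

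For fixed directions, (5) is uniformly continuous in $p$. We choose the finite-difference step so small that it changes (5) by at most $1$ in Euclidean norm. Replacing the exact samples by the simulated ones then changes the output by at most $(s')^C/\sqrt D$ in expectation. ∎

### A.6 Proof of Theorem 1

Let $s_0=\log^{(4T^2)}D$. For large $D$, it exceeds both the size in Lemma 1 and the constant in Lemma 4. Throughout Algorithm 1,
$$s\le\exp^{(3T^2)}(s_0)\le\log D.$$
The algorithm makes at most $CTD/s_0^2+C\log D\le D/s_0$ queries. The expected total change in the output is at most $T/s_0+T(\log D)^C/\sqrt D=o(1)$. Lemma 1 and Markov's inequality give the first claim.

For concave $f$, projected gradient ascent with step $B^{-2}$ satisfies the standard bound $V(f)-f(x_T)\le B^2/(2T)\le\varepsilon/2$. Apply the first claim with accuracy $\varepsilon/2$. ∎

### A.7 Proof of Lemma 5

Let $\pi_0$ be the signed measure with $\int P\,d\pi_0=P(2)-3P(1)+3P(0)-P(-1)$. This equals $P'''$ at some point of $[-1,2]$. For $\deg P\le k$, three applications of Markov's inequality for polynomials give
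$$\Big|\int P\,d\pi_0\Big|\le(k^2/M)^3\max_{[-M,M]}|P|=M^{-2}\max_{[-M,M]}|P|.$$
By the Hahn–Banach and Riesz theorems, some signed measure $\pi_1$ on $[-M,M]$ of total variation at most $M^{-2}$ agrees with $\pi_0$ on these polynomials.

Put $\pi=(\pi_1-\pi_0)/100$. It annihilates these polynomials, and $\int w_+\,d\pi\ge(1-1/M)/100$. The mass and the second moment of $|\pi|$ are at most $9/100$.

Assemble $\nu_k$ from four parts:

- the positive part of $\pi$, with $z=1$;
- the negative part of $\pi$, with $z=-1$;
- the reflection of $|\pi|$, with a uniform label;
- the remaining mass at $w=0$, with a uniform label.

Then $w$ is symmetric and $\mathbb E[z\varphi(w)]=\int\varphi\,d\pi$ for every $\varphi$. This proves the first claims.

For (8), note that $e^{\theta w-\ell w^2/2}$ is bounded by $e^{3/2}$ on the complex disc of radius $4M$. On $[-M,M]$ it is therefore within $C4^{-k}$ of its Taylor polynomial of degree $k$, and it lies in $[e^{-1/2},e^{1/2}]$. This proves the first bound when $\theta'=0$. The derivative of the tilted mean of $z$ in $\theta'$ is a variance, so it is at most $1$.

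For the second bound, let $\varphi$ be the exponent of the tilt. If $|\theta'|\le1$, then $|\varphi|\le2$, and under $\nu_k$,
$$|\mathbb E\,we^{\varphi}|=|\mathbb E\,w(e^\varphi-1)|\le C\,\mathbb E|w\varphi|\le C(|\theta|+M\ell+|\theta'|).$$
If $|\theta'|>1$, the tilted density is at most $2e$, because each label has probability $\frac12$. The tilted mean of $w$ is then bounded by a constant. ∎

### A.8 Proof of Lemma 6

We work with any mixture $\mu_u=(1-u)\mu_-+u\mu_+$ in the last layer. All estimates are uniform in $u\in[0,1]$ and in the algorithm. By orthogonalizing and padding, we may assume that there are exactly $q$ measurements $Q_1,\dots,Q_q$, and that those of each array are orthonormal. Given the hidden layers and the past, the noise $\xi_t$ in the $t$-th answer is standard normal.

**Step 1: the conditional law of one site.** For a measurement $Q_t$ of $X_i$ with $i\ge1$, put
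$$v_t=\lambda n^{-1/2}Q_tz_{i-1},\qquad v_t'=\lambda n^{-1/2}Q_t^\top w_i.$$
The answer is $v_t\cdot w_i+\xi_t=v_t'\cdot z_{i-1}+\xi_t$. For $i=0$, put $v_t=\lambda Q_t$. Summing over the measurements of $X_i$ made so far, define
$$S_i=\sum\xi_tv_t,\qquad\Lambda_i=\sum v_tv_t^\top,\qquad S_i'=\sum\xi_tv_t',\qquad\Lambda_i'=\sum v_t'v_t'^\top,$$
and, for $i\ge1$, $\Gamma_{i,j}=\sum Q_t^\top e_je_j^\top Q_t$. Orthonormality and Bessel's inequality give
$$\Lambda_i\preceq\lambda^2I,\qquad\Lambda_i'\preceq\frac{\lambda^2|w_i|^2}{n}I,\qquad\Gamma_{i,j}\preceq I,\qquad\sum_j\operatorname{tr}\Gamma_{i,j}\le q. \tag{A.2}$$
Also, $\Lambda_{i,jj}=\lambda^2z_{i-1}^\top\Gamma_{i,j}z_{i-1}/n$.

Given the transcript and all other sites, site $j$ of layer $i$ has its prior law tilted by
$$\exp\big(\theta_{i,j}w-\tfrac12\Lambda_{i,jj}w^2+\theta'_{i+1,j}z\big), \tag{A.3}$$
where
$$\theta_{i,j}=S_{i,j}+\Lambda_{i,jj}w_{i,j},\qquad\theta'_{i+1,j}=S'_{i+1,j}+\Lambda'_{i+1,jj}z_{i,j}.$$
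The last term of (A.3) is absent for $i=L+1$. This follows by expanding the Gaussian likelihood and using $z^2=1$. For a fixed transcript, these coefficients do not depend on the site itself.

For a hidden vector $\zeta$, meaning some $w_i$ or $z_i$, let $m(\zeta)$ be the vector of these single-site conditional means.

**Step 2: the conditional means control all correlations.** Let the entries of $\zeta$ be bounded by $M\le M_L$. Let $0\preceq\Gamma\preceq I$ be determined by the current transcript. We claim that, except with probability $\exp(-n^{\Omega(1)})$,
$$\zeta^\top\Gamma\zeta\le4M^2\operatorname{tr}\Gamma+|m(\zeta)|^2+n^{0.8}. \tag{A.4}$$

We use [6, Theorem 1.5] in the following form. Let $(Z,Z')$ be exchangeable, let $F$ be bounded and antisymmetric, and put $\varphi(Z)=\mathbb E[F(Z,Z')\mid Z]$. If
$$\tfrac12\mathbb E\big[|(\varphi(Z)-\varphi(Z'))F(Z,Z')|\ \big|\ Z\big]\le\Delta,$$
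then $\Pr(|\varphi(Z)|\ge x)\le2e^{-x^2/(2\Delta)}$.

Condition on the transcript and on the other layers. Let $Z$ be the layer containing $\zeta$. Obtain $Z'$ by resampling a uniformly random site $j$ from (A.3). Let $\Gamma^\circ$ be $\Gamma$ with its diagonal removed, so that $\|\Gamma^\circ\|\le1$. Since $(\Gamma^\circ\zeta)_j$ does not depend on site $j$, the function $F=n(\Gamma^\circ\zeta)_j(\zeta_j-\zeta_j')$ is antisymmetric. It gives
$$\varphi=\zeta^\top\Gamma^\circ(\zeta-m(\zeta)),\qquad\mathbb E[|F|\mid Z]\le2M^2n.$$

Resampling site $j$ changes the coefficients $\theta,\theta'$ of the other sites by multiples of the $j$-th columns of $\Lambda_i$ and $\Lambda'_{i+1}$. By (A.2), these changes have Euclidean norm at most $CM_L^2$. The derivatives of the conditional means in these coefficients are covariances, bounded by $M_L^2$. So $m(\zeta)$ moves by at most $CM_L^4$, and $\varphi$ moves by at most $CM_L^5\sqrt n$.

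We may thus take $\Delta=CM_L^7n^{3/2}$, and $|\varphi|\le n^{0.8}/2$ holds with the claimed probability. Finally, writing $m=m(\zeta)$,
$$\zeta^\top\Gamma\zeta=\varphi+\zeta^\top\Gamma m+\sum_j\Gamma_{jj}\zeta_j(\zeta_j-m_j)\le\varphi+\tfrac12\zeta^\top\Gamma\zeta+\tfrac12|m|^2+2M^2\operatorname{tr}\Gamma.$$
This proves (A.4).

**Step 3: a good event and a stopping time.** For any of the pairs $(S,\Lambda)$ above, [1, Theorem 1] states that, with probability at least $1-p$, at all times
$$S^\top(I+\Lambda)^{-1}S\le\log\det(I+\Lambda)+2\log(1/p).$$
Together with (A.2), Hoeffding's inequality and Step 2, this shows that the following event $\mathcal E$ has probability at least $1-n^{-5}$.

- For every $i$, $|w_i|^2\le4n$.
- Every pair satisfies $|S|^2\le C(\operatorname{tr}\Lambda+\log n)$ at all times.
- For every $t$ and $i\ge1$, (A.4) holds with the means at time $t-1$ and the following matrices at time $t$. For $z_{i-1}$, these are the $\Gamma_{i,j}$ and the rank-one projections onto an eigenbasis of $\sum Q^\top Q$. For $w_i$, they are the rank-one projections onto an eigenbasis of $\sum QQ^\top$. Both sums run over the measurements of $X_i$.

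The matrices in the last item are allowed in Step 2, because $Q_t$ is determined at time $t-1$.

For $1\le i\le L$, call site $j$ of layer $i$ *wild* once the two inequalities $|S_{i,j}|>1/(8M_i)$ and $\Lambda_{i,jj}\le2\lambda^2M_i^{-4}$ have held at the same time. The exponential martingale inequality bounds the probability that this ever happens by
$$2\exp\big(-M_i^2/(256\lambda^2)\big)\le8^{-k_i}.$$
Let $\tau$ be the first time at which some layer $i$ has more than $4^{-k_i}n$ wild sites, with $\tau=q$ if there is none. By Markov's inequality, $\Pr(\tau<q)\le\sum_i2^{-k_i}=o(1)$. This stopping rule depends only on the transcript and layers $0,\dots,L$.

**Step 4: induction over the measurements.** We show that on $\mathcal E$, at all times before $\tau$,
$$|m(z_{i-1})|^2\le\delta_{i-1}n,\qquad|m(w_i)|^2\le\delta_{i-1}n\qquad(1\le i\le L+1). \tag{A.5}$$
At time $0$ all the means vanish. Suppose that (A.5) holds at time $t-1$, and consider time $t$.

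Recall that $\delta_{i-1}n\ge n^{0.9}$. Apply (A.4) to the eigenprojections, whose eigenvalues sum to at most $q$. This gives $\operatorname{tr}\Lambda_i,\operatorname{tr}\Lambda'_i\le2\lambda^2q\delta_{i-1}$. Hence
$$\operatorname{tr}\Lambda_i+|S_i|^2+|\theta_i'|^2=o(\delta_{i-1}n)\qquad(1\le i\le L+1). \tag{A.6}$$
Applying (A.4) to $\Gamma_{i,j}$ gives
$$\Lambda_{i,jj}\le\lambda^2\big(4\operatorname{tr}\Gamma_{i,j}/n+\delta_{i-1}+n^{-0.2}\big). \tag{A.7}$$

Now let $t<\tau$ and $1\le i\le L$. Call site $j$ *regular* if it is not wild and $\operatorname{tr}\Gamma_{i,j}\le\sqrt n$. At most $\sqrt n+4^{-k_i}n\le2\delta_i^2n$ sites are irregular.

At a regular site, (A.7) gives $\Lambda_{i,jj}\le2\lambda^2M_i^{-4}$. Therefore $|S_{i,j}|\le1/(8M_i)$ and $|\theta_{i,j}|\le1/(4M_i)$, so (8) applies. Moreover, $M_i^2\Lambda_{i,jj}^2\le\Lambda_{i,jj}$ at such a site. Summing over all sites and using (A.6), we obtain
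$$|m(z_i)|^2\le2\delta_i^2n+C16^{-k_i}n+2|\theta'_{i+1}|^2=o(\delta_in),$$
$$|m(w_i)|^2\le2M_i^2\delta_i^2n+C\big(|S_i|^2+\operatorname{tr}\Lambda_i+|\theta'_{i+1}|^2\big)=o(\delta_{i-1}n).$$

In layer $0$ we have $\operatorname{tr}\Lambda_0\le\lambda^2q$, and so
$$|m(z_0)|^2\le|\theta_0+\theta_1'|^2\le C(q+\log n)+o(\delta_0n)=o(\delta_0n).$$
In the last layer, the prior is centered and supported on $[-1,1]$. Each conditional mean is therefore at most $|\theta_{L+1,j}|+\Lambda_{L+1,jj}$ in absolute value, and (A.6) gives $|m(w_{L+1})|^2=o(\delta_Ln)$.

This closes the induction. In particular, on $\mathcal E$, (A.7) holds at time $\tau$.

**Step 5: changing the last layer.** Let $p_u$ be the joint density of layers $0,\dots,L$ and the transcript stopped at $\tau$. Write $\theta_j$, $S_j$, $\ell_j$ for $\theta_{L+1,j}$, $S_{L+1,j}$, $\Lambda_{L+1,jj}$ at time $\tau$. Differentiate the product prior $\mu_u^{\otimes n}$ one site at a time. By (A.3) and the triangle inequality,
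$$\int|\partial_up_u|\le\sum_{j=1}^n\mathbb E_u\left|\frac{\int e^{\theta_jw-\ell_jw^2/2}\,d(\mu_+-\mu_-)}{\int e^{\theta_jw-\ell_jw^2/2}\,d\mu_u}\right|.$$

All the densities lie in $[\frac14,\frac34]$, so each ratio is at most $2$ in absolute value. Put $\rho_j=|\theta_j|+\sqrt{\ell_j}$. The integrand is bounded by $e^{3/2}$ on the complex disc of radius $1/\rho_j$. If $\rho_j\le\frac12$, Cauchy's estimates and the matching moments bound the ratio by $C\rho_j^{40}$. After increasing $C$, this bound holds for every $\rho_j$.

Since $\ell_j\le\lambda^2$, we have $\rho_j\le|S_j|+C\sqrt{\ell_j}$. The variable $S_j$ is a stopped martingale with conditionally Gaussian increments of total variance $\ell_j$. Realize the $\xi_t$ as Brownian increments. The Burkholder–Davis–Gundy inequality then gives $\mathbb E_uS_j^{40}\le C\,\mathbb E_u\ell_j^{20}$. By (A.2), (A.7) and $\delta_L=n^{-1/10}$,
$$\int|\partial_up_u|\le C\,\mathbb E_u\sum_j\ell_j^{20}\le C\big((q/n)^{20}+n\cdot n^{-2}+n\cdot n^{-5}\big)=o(1).$$
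Integrate over $u\in[0,1]$. Removing the stopping adds $o(1)$ by Step 3. ∎

### A.9 Proof of Theorem 2

Take $L=r+1$, $n=\lfloor D/(L+2)\rfloor$ and $\beta=\eta/500$. Split $y=x+\mathbf 1\in[0,2]^D$ into blocks $y_0,\dots,y_{L+1}$ of length $n$ and a remainder. Define
$$f(x)=-\tfrac12\|y\|^2+\frac{\beta}{\lambda D}\Big(X_0\cdot y_0+\frac1{\sqrt n}\sum_{i=1}^{L+1}y_i^\top X_iy_{i-1}\Big).$$

With probability $1-o(1)$, all of the following hold:

- $|W_0|\le2\sqrt n$, and each matrix $W_i$ has operator norm at most $3\sqrt n$;
- $|w_i|^2\le4n$ for all $i$;
- $z_i\cdot(w_i)_+\ge n/400$ for $1\le i\le L$;
- at least $n/4$ entries of $z_0$ are positive.

On this event, $f$ has the form (2) with $\|A\|\le10\beta$ and $\|b\|\le13\beta$. Hence $f\in\mathcal Q(\eta)$.

*The noiseless problem.* Deleting the arrays $W_i$ changes $V(f)$ by at most $12\beta/\lambda$. The remaining value is $(n/D)\max G$, where
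$$G(y)=\beta a_0+\beta\sum_{i=1}^{L+1}c_ia_{i-1}-\frac1{2n}\sum_{i=0}^{L+1}|y_i|^2,\qquad a_i=\frac{z_i\cdot y_i}{n},\quad c_i=\frac{w_i\cdot y_i}{n}.$$
Let $[\cdot]$ denote clipping to $[0,2]$. Optimizing one block at a time shows that a maximizer satisfies
$$y_0=[\beta(1+c_1)z_0],\qquad y_i=[\beta a_{i-1}w_i+\beta c_{i+1}z_i],\qquad y_{L+1}=[\beta a_Lw_{L+1}].$$

We first bound the influence of later blocks. Put $\varrho_i=|y_i|/\sqrt n$, so that $|a_i|\le\varrho_i\le2$ and $|c_i|\le2\varrho_i$. We claim that $\varrho_i\le4\beta|a_{i-1}|$ for $i\ge1$. This is immediate for $i=L+1$. If it holds for $i+1$, then $\varrho_i\le2\beta|a_{i-1}|+8\beta^2\varrho_i$, which gives it for $i$.

Next we follow the signal forward. Since $|c_1|\le16\beta\le\frac12$, we have $a_0\ge\beta/8$. Suppose that $a_{i-1}>0$. Using $|[t]-t_+|\le t^2/8$ and $|c_{i+1}|\le32\beta^2a_{i-1}$, we get
$$a_i\ge\frac{\beta a_{i-1}}{400}-32\beta^3a_{i-1}-\frac{\beta^2a_{i-1}^2}{2}\ge\frac{\beta a_{i-1}}{800},$$
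because $\beta\le10^{-3}$. Therefore $a_L\ge(\beta/800)^{L+1}$.

*The gap.* For fixed earlier blocks with $a_L>0$, the best last block contributes $\beta^2a_L^2|(w_{L+1})_+|^2/(2n)$.

Consider two instances that share layers $0,\dots,L$ and whose last layers have laws $\mu_+$ and $\mu_-$. With probability $1-o(1)$, the quantity $|(w_{L+1})_+|^2/n$ is larger in the first instance by at least $\gamma/2$. Use the optimal earlier blocks of the second instance in the first. This shows that the noiseless values differ by at least
$$\Delta_0=\frac{\gamma\beta^2}{4(L+3)}\Big(\frac{\beta}{800}\Big)^{2L+2}\ge6(c\eta)^{2r+6}$$
for a small absolute constant $c$. Fix $\lambda=\lambda(\eta,r)$ so that $24\beta/\lambda\le\Delta_0/2$. The actual attack values then differ by at least $3(c\eta)^{2r+6}$.

*Indistinguishability.* A value of $f$ at any point is determined by one linear measurement of each $X_i$. An algorithm with at most $D/\log^{(r)}D$ queries therefore uses
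$$q\le\frac{(L+2)D}{\log^{(r)}D}=o\Big(\frac{n}{(\log^{(r+1)}n)^{24}}\Big)=o(\delta_0n)$$
measurements.

Fix its random seed. By Lemma 6, the two experiments can be coupled so that, with probability $1-o(1)$, they have the same layers $0,\dots,L$ and the same transcript. The algorithm then returns the same number in both, and this number cannot be within $(c\eta)^{2r+6}$ of both attack values. After averaging over the seed, the two success probabilities sum to at most $1+o(1)$. The assumed guarantee would make this sum at least $4/3-o(1)$, a contradiction for large $D$. ∎
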